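\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The number of word lengths needed to identify a species tree from $k$-mer distances under the coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances between $k$-mer count vectors, averaged over genes, carry information about a species tree. Durden and Sullivant studied their expected values under the multispecies coalescent with Jukes-Cantor substitutions and a single population size. In that model one word length generically determines the unrooted topology on five or more taxa, two word lengths determine the numerical parameters, and the root cannot be found.

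We ask how many word lengths are needed when each ancestral population has its own constant size. We assume a binary species tree, a known reversible rate matrix and no indels, and we do not assume a clock. For every number $n\ge3$ of taxa, any three word lengths determine the rooted tree, all branch lengths and all ancestral population sizes, provided some ancestral population adjacent to the root population differs from it in size. Otherwise only the position of the root is ambiguous. Two word lengths do not suffice for this. They do generically determine the rooted topology, and for $n\ge 7$ all parameters, with one exception to the latter: lengths $1$ and $2$ under an equal-input model. A single word length $k\ge2$ does not generically determine even the unrooted topology, if $n\ge4$ and the tree has a three-leaf clade.
\end{abstract}

\section{Introduction}

The $k$-mer distance compares two sequences through their counts of words of length $k$, so it can be computed without an alignment. Allman, Rhodes and Sullivant \cite{ARS} found its expected value under a stationary substitution process. To estimate that expectation one averages over blocks of sequence, an idea due to Daskalakis and Roch \cite{DR}. When the blocks are genes, each has its own genealogy, and the standard model for these genealogies is the multispecies coalescent \cite{RY}.

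Durden and Sullivant \cite{DS} studied expected $k$-mer distances under this model, with Jukes-Cantor substitutions and one population size shared by the whole species tree. They proved that a single word length generically identifies the unrooted topology on five or more taxa, and that two word lengths identify the branch lengths and the population size. They also observed that the distances do not depend on the root. They proposed other substitution models and unequal population sizes as directions for further work.

Their two-length theorem treats one pair of taxa at a time and solves two equations for two unknowns. With unequal sizes, the lineages of a pair may pass through $n-1$ populations, and their divergence time then depends on $2n-2$ parameters. This raises the question of the present paper. \emph{How many word lengths does a species tree need, and does the number grow with the number of taxa?}

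We answer it for binary species trees with one constant size per ancestral population, a known reversible rate matrix, no indels and no clock assumption. The number is three for every $n\ge3$, and any three lengths will do. They determine the rooted tree and all $3n-3$ numerical parameters whenever some ancestral population adjacent to the root population differs from it in size. No genericity is needed. When the condition fails, the root can slide within a region that we describe exactly, and no further word lengths help. So the invisibility of the root in \cite{DS} comes from the equal population sizes.

We also determine what fewer lengths can do. Two lengths generically identify the rooted topology. For $n\ge7$ they generically identify all parameters, unless the lengths are $1$ and $2$ and the model is equal-input (for instance Jukes-Cantor). However, on every topology there are species trees that three lengths identify and no two do. With a single length $k\ge2$, the topology theorem of \cite{DS} does not survive unequal sizes. If $n\ge4$ and the tree has $q$ three-leaf clades, then on an open set of parameters $2^q$ unrooted topologies fit the expected distances exactly.

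Earlier work allows unequal population sizes for other kinds of data. Dasarathy, Nowak and Roch \cite{DNR} recover the unrooted topology from Jukes-Cantor distances, which in our setting is the case $k=1$. Allman, Long and Rhodes \cite{ALR} extend this with the log-det distance, and Long and Kubatko \cite{LK} generically identify the unrooted topology from site patterns. Without a clock, the root can be identified from the distribution of unrooted gene trees, using their topologies if $n\ge5$ \cite{ADR} and their branch lengths if $n\ge3$ \cite{DMNR}. Zhu and Yang \cite{ZY} study the numerical parameters for three species under a clock. Our three-length theorem obtains the root and the numerical parameters together, from three numbers per pair of taxa. Its analytic tool is a count of sign changes, which Bhaskar and Song \cite{BS} used to identify the history of one population. There the number of statistics must grow with the number of epochs. Here an induction over two competing trees keeps the count at two or less.

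Section \ref{sec:model} gives the expected distances and the lemmas on sign changes. Sections \ref{sec:three}, \ref{sec:two} and \ref{sec:one} treat three, two and one word length, and Corollary \ref{cor:all} collects the results. Section \ref{sec:disc} discusses what remains open.

\section{Expected $k$-mer Distances with Unequal Population Sizes}\label{sec:model}

In this section, we set up the model and prove three lemmas that are used throughout.

A \emph{species tree} $\sigma$ on $n\ge3$ taxa consists of a rooted binary tree $T$ with leaf set $[n]$ and root $\rho$, a length $w_v>0$ for the edge above each vertex $v\neq\rho$, and a population size $\theta_v>0$ for each internal vertex $v$. One lineage is sampled per taxon. Two lineages in the population above $v$ coalesce at rate $1/\theta_v$, and the population above $\rho$ lasts forever. As in \cite{DS}, time is in substitution units.

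We write $\bar v$ for the parent of $v$, and $u\succeq v$ if $u$ is $v$ or an ancestor of $v$. The most recent common ancestor of leaves $i$ and $j$ is $v_{ij}$, and their distance in the tree is $t_{ij}$. The \emph{depth} $D_v$ is the distance from $\rho$ to $v$. We use the depths and the population sizes as coordinates, so the parameter space $\Theta_T$ is an open subset of $\R^{3n-3}$. Primes refer to a second species tree $\sigma'$.

Each gene has $m$ sites, which evolve independently on its gene tree, at stationarity and without indels. The rate matrix $Q$ is irreducible and time-reversible on $L\ge2$ letters, with stationary distribution $\pi$ and eigenvalues $0=\lambda_1>\lambda_2\ge\dots\ge\lambda_L$. It is known, except in Corollary \ref{cor:Q}. Put $g(\tau)=\tr\exp(Q\tau)$ for $\tau\in\R$. Then $g>0$ and $g'<0$, so $\gamma_k=-(g^k)'$ is positive. We can write
\[
g(\tau)^k=1+\sum_{\nu\in N_k}a_{k,\nu}e^{-\nu\tau},
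\]
where $N_k$ is a finite set of positive numbers and every $a_{k,\nu}>0$. The model is \emph{equal-input} if $\lambda_2=\dots=\lambda_L$, and we then call this eigenvalue $-\lambda$. For equal-input models $|N_k|=k$. Otherwise $|N_k|\ge k+1$, since $N_k$ contains $|\lambda_2|$ and $|\lambda_L|,2|\lambda_L|,\dots,k|\lambda_L|$.

Let $X_i$ be the $k$-mer count vector of taxon $i$, and let $\tau_{ij}$ be the distance between $i$ and $j$ in the gene tree. For a word $W$, let $\pi^W$ be the product of the stationary probabilities of its letters. Theorem 2.1 of \cite{ARS} gives
\[
\E\bigg[\sum_{W\in[L]^k}\frac{(X_i^W-X_j^W)^2}{\pi^W}\;\bigg|\;\tau_{ij}\bigg]=2(m-k+1)\big(L^k-g(\tau_{ij})^k\big).
\]
Knowing the expected $k$-mer distance is therefore the same as knowing
\[
p_k(i,j)=\E\,g(\tau_{ij})^k .
\]
For a nonempty set $K\subseteq[m]$ of word lengths, let $\phi_K(\sigma)=(p_k(i,j))_{k\in K,\,i<j}$.

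\begin{definition}
A species tree $\sigma$ is \emph{identifiable from $K$} if $\phi_K(\sigma')=\phi_K(\sigma)$ implies $\sigma'=\sigma$. Its rooted or unrooted topology is identifiable from $K$ if every such $\sigma'$ has that topology. A statement holds \emph{generically} on $T$ if it holds for all $\sigma\in\Theta_T$ outside a set of Lebesgue measure zero. The competitor $\sigma'$ is never assumed to be generic.
\end{definition}

\begin{proposition}\label{prop:formula}
We have $p_k(i,j)=1+\sum_{\nu\in N_k}a_{k,\nu}e^{-\nu t_{ij}}M_{v_{ij}}(\nu)$, where
\[
M_\rho(\nu)=\frac1{1+2\nu\theta_\rho},\qquad
M_v(\nu)=\frac{1-\eta_v}{1+2\nu\theta_v}+\eta_vM_{\bar v}(\nu),\qquad
\eta_v=e^{-w_v(2\nu+1/\theta_v)}.
\]
In particular, $\phi_K$ is analytic on $\Theta_T$.
\end{proposition}

\begin{proof}
Let $M_v(\nu)=\E e^{-2\nu s}$, where $s$ is the coalescence time of two lineages starting at $v$. The recursion follows by separating the cases $s<w_v$ and $s\ge w_v$. For $v=v_{ij}$ we have $\tau_{ij}=t_{ij}+2s$.
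\end{proof}

A \emph{rate function} is a right-continuous step function $h$ on $\R$, with finitely many jumps, that is zero before some point, its \emph{start}, and positive from there on. A random variable has rate function $h$ if its survival function is $S(z)=\exp(-\int_{-\infty}^zh)$. For an internal vertex $v$, let $Z_v$ have the rate function that starts at $-2D_v$, equals $1/(2\theta_u)$ on $[-2D_u,-2D_{\bar u})$ for each non-root $u\succeq v$, and equals $1/(2\theta_\rho)$ on $[0,\infty)$. Then
\begin{equation}\label{eq:tau}
\tau_{ij}\overset{d}{=}D_i+D_j+Z_{v_{ij}}.
\end{equation}
We denote the rate function of $\tau_{ij}$ by $h_{ij}$. It starts at $t_{ij}$.

If $Z\ge a$ has survival function $S$, then integration by parts gives
\begin{equation}\label{eq:parts}
\E\,g(s+Z)^k=g(s+a)^k-\int_a^\infty S(z)\gamma_k(s+z)\,dz .
\end{equation}
Moving $v$ down the tree increases the rate function of $Z_v$. Hence, as in \cite[Lemma 7]{ALR},
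\begin{equation}\label{eq:mono}
\E\,g(s+Z_v)^k>\E\,g(s+Z_u)^k\quad\text{if $u$ is a proper ancestor of $v$.}
\end{equation}

Call $F:\R\to\R$ \emph{admissible} if it is bounded, right-continuous, zero near $-\infty$ and not identically zero. It has \emph{at most $d$ sign changes} if it does not take strictly alternating signs at $d+2$ increasing points. We put
\[
I_k(s)=\int_\R F(z)\gamma_k(s+z)\,dz .
\]
We use Descartes' rule in the following form \cite[Part V]{PS}. A nonzero polynomial has no more positive zeros, and a nonzero exponential sum has no more real zeros, than there are sign changes in its coefficients, ordered by exponent. Zeros are counted with multiplicity. The interpolation argument below is classical \cite{KS}, and part (a) is a form of \cite[Theorem 4]{BS}.

\begin{lemma}\label{lem:signs}
Let $F$ be admissible with at most $d$ sign changes.
\begin{enumerate}
\item[(a)] For each $s$, we have $I_k(s)=0$ for at most $d$ values of $k$.
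\item[(b)] If $|N_k|>d$, then $I_k(s)=0$ for at most $d$ values of $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $d$ minimal. Then there are $z_1<\dots<z_d$ such that $F$ is alternately nonnegative and nonpositive on the complementary intervals. Suppose that $F$ is orthogonal to $d+1$ smooth functions, every nontrivial linear combination of which has at most $d$ zeros, counted with multiplicity. Some nontrivial combination $f$ vanishes at $z_1,\dots,z_d$. These zeros are simple and there are no others. So $Ff$ has constant sign and nonzero integral, a contradiction.

For (a), a combination of $d+1$ of the functions $\gamma_k$ is $-g'$ times a polynomial in $g$ with at most $d+1$ terms. It therefore has at most $d$ zeros. For (b), take distinct $s_0,\dots,s_d$. Then
\[
\sum_{j=0}^d\beta_j\gamma_k(s_j+z)=\sum_{\nu\in N_k}\nu a_{k,\nu}P(\nu)e^{-\nu z},\qquad P(\nu)=\sum_{j=0}^d\beta_je^{-\nu s_j}.
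\]
If $\beta\neq0$, then $P$ has at most $d$ zeros. So the coefficients $\nu a_{k,\nu}P(\nu)$ are not all zero and change sign at most $d$ times. Again there are at most $d$ zeros.
\end{proof}

\begin{lemma}\label{lem:rates}
Let $Z,Z'$ have rate functions $h\ne h'$ and survival functions $S,S'$. Suppose that $h-h'$ is constant on each of $d+1$ intervals and zero elsewhere. Then $F=S'-S$ is admissible with at most $d$ sign changes, and
\[
I_k(s)=\E\,g(s+Z)^k-\E\,g(s+Z')^k.
\]
In particular, $\E\,g(Z)^k=\E\,g(Z')^k$ for at most $d$ values of $k$.
\end{lemma}

\begin{proof}
The function $F$ has the sign of $\int_{-\infty}^z(h-h')$. If this integral alternates in sign at $z_0<\dots<z_{d+1}$, then $h-h'$ alternates at points of $(-\infty,z_0),(z_0,z_1),\dots,(z_d,z_{d+1})$. That requires $d+2$ intervals. The rest follows from \eqref{eq:parts} and Lemma \ref{lem:signs}(a).
\end{proof}

\begin{lemma}\label{lem:jac}
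Let $v\neq\rho$ be internal, and let $\nabla_k(s)$ be the gradient of $\E\,g(s+Z_v)^k$ with respect to $(D_v,\theta_v)$.
\begin{enumerate}
\item[(a)] If $k\ne l$, then $\nabla_k(s)$ and $\nabla_l(s)$ are linearly independent.
\item[(b)] If $|N_k|\ge2$ and $s\neq s'$, then $\nabla_k(s)$ and $\nabla_k(s')$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $t=-2D_v$ and $r=1/(2\theta_v)$, and put $b=-2D_{\bar v}$. The survival function $S$ of $Z_v$ is locally Lipschitz in $(t,r)$, uniformly in $z$. Its partial derivatives vanish for $z<t$, while for $z>t$
\[
\partial_tS=rS,\qquad \partial_rS=-(\min(z,b)-t)\,S .
\]
The derivative of $S$ in a nonzero direction is thus an admissible $F$ with at most one sign change. By \eqref{eq:parts}, the derivative of $\E\,g(s+Z_v)^k$ in that direction is $-I_k(s)$. By Lemma \ref{lem:signs} with $d=1$, no direction is orthogonal to both gradients.
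\end{proof}

\section{Identifiability from Three Word Lengths}\label{sec:three}

In this section, we describe every fiber of $\phi_K$ when $|K|\ge3$. We begin with the one ambiguity that cannot be removed.

\begin{definition}
An internal vertex $v$ is \emph{flat} if $\theta_u=\theta_\rho$ for all $u\succeq v$. Leaves are not flat. The root is \emph{visible} if it has an internal child $c$ with $\theta_c\ne\theta_\rho$. If the root is not visible, a \emph{rerooting} of $\sigma$ is obtained as follows. Suppress the root. Then insert a new root, of size $\theta_\rho$, in the interior of an edge each of whose ends is flat or a leaf. All other vertices keep their population sizes.
\end{definition}

A \emph{head} is a vertex that is not flat but whose parent is flat. The set of leaves below a head is a \emph{cluster}. The clusters partition $[n]$, and their number is one more than the number of flat vertices. Two leaves lie in different clusters exactly when $v_{ij}$ is flat, that is, when $h_{ij}$ has only one jump.

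For $i$ in the cluster with head $c$, put $\alpha_i=D_i-D_{\bar c}$. If $i$ and $j$ lie in the same cluster, then
\begin{equation}\label{eq:last}
\text{the last jump of $h_{ij}$ is at }\alpha_i+\alpha_j .
\end{equation}
A rerooting preserves the distances $t_{ij}$ and the clusters. For each cluster with at least two leaves, it also preserves the subtree below the head and the edge above it. So it preserves every $h_{ij}$.

\begin{theorem}\label{thm:three}
Let $|K|\ge3$. Then $\phi_K(\sigma)=\phi_K(\sigma')$ if and only if either $\sigma'=\sigma$, or the root of $\sigma$ is not visible and $\sigma'$ is a rerooting of $\sigma$. In particular, $\sigma$ is identifiable from $K$ if and only if its root is visible.
\end{theorem}

The proof works down the two trees at once. Call a pair $\{i,j\}$ \emph{good} if $h_{ij}=h'_{ij}$, and \emph{bad} otherwise. Say that $\{x,y\}$ is \emph{higher} than $\{i,j\}$ if $v_{xy}\succeq v_{ij}$ and $v'_{xy}\succeq v'_{ij}$, with at least one relation strict. This is a strict partial order on pairs. The next lemma shows that a highest bad pair has at most one unmatched population in each tree, even if the topologies differ.

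\begin{lemma}\label{lem:tail}
Suppose that $v_{ij}$ and $v'_{ij}$ are not both roots, and that all pairs higher than $\{i,j\}$ are good. Then there are $b\ge t_{ij}$ and $b'\ge t'_{ij}$ such that $h_{ij}$ is constant on $[t_{ij},b)$, $h'_{ij}$ is constant on $[t'_{ij},b')$, and
\[
h_{ij}(b+z)=h'_{ij}(b'+z)\quad\text{for all }z\ge0 .
\]
\end{lemma}

\begin{proof}
Write $v=v_{ij}$ and $v'=v'_{ij}$. Let $H_u:[0,\infty)\to\R$ be the rate function of $Z_u$, translated to start at $0$. If $u\succeq v$, then $H_u$ is a \emph{tail} of $H_v$, meaning that $H_u=H_v(a+\cdot)$ for some $a\ge0$. It suffices to show that one of $H_v,H_{\bar v}$ equals one of $H'_{v'},H'_{\bar v'}$.

By symmetry we may assume $v\ne\rho$. Choose a leaf $o$ below the sibling of $v$, so that $v_{io}=v_{jo}=\bar v$. The higher of $v'_{io}$ and $v'_{jo}$ is a common ancestor $u'$ of $i$ and $j$, so $u'\succeq v'$. The corresponding pair is higher than $\{i,j\}$ and hence good. Thus $H_{\bar v}=H'_{u'}$. If $u'=v'$ we are done.

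Otherwise $v'$ is not the root, and the same argument gives $H'_{\bar v'}=H_u$ for some $u\succeq v$. If $u=v$ we are done. In the remaining case, $H_{\bar v}$ and $H'_{\bar v'}$ are tails of each other. If both shifts are zero, they are equal. If not, $H_{\bar v}$ is periodic and eventually constant, hence constant, and again they are equal.
\end{proof}

Two word lengths already leave at most one unknown number per cluster.

\begin{proposition}\label{prop:clusters}
Let $|K|\ge2$ and $\phi_K(\sigma)=\phi_K(\sigma')$.
\begin{enumerate}
\item[(a)] The two trees have the same clusters, and pairs from different clusters are good.
\item[(b)] For each cluster $C$ with $|C|\ge2$, there is a number $\epsilon_C$ such that $\alpha'_i=\alpha_i+\epsilon_C$ for all $i\in C$.
\item[(c)] If $\epsilon_C=0$, then all pairs in $C$ are good. The two rooted subtrees on $C$, including the edge above the head, then agree in topology, lengths and population sizes.
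\item[(d)] If every $\epsilon_C$ is zero, then $\sigma'$ is $\sigma$ or a rerooting of $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider the pairs for which $v_{ij}$ or $v'_{ij}$ is flat. Any pair higher than one of these is again one of these. Suppose that one of them is bad, and take a highest such pair $\{i,j\}$.

If $v_{ij}$ and $v'_{ij}$ are both roots, then $h_{ij}-h'_{ij}$ jumps only at $t_{ij}$ and $t'_{ij}$. Otherwise, say $v_{ij}$ is flat. By Lemma \ref{lem:tail}, the difference jumps only at $t_{ij}$, $t'_{ij}$ and $b'$, and it vanishes after the last of these points. In both cases it is constant on each of two intervals and zero elsewhere. Since $|K|\ge2$, this contradicts Lemma \ref{lem:rates} with $d=1$. So all these pairs are good. In particular, $v_{ij}$ is flat if and only if $v'_{ij}$ is.

(b) Let $c,c'$ be the heads of $C$, and fix a leaf $o\notin C$. For $i\in C$, the number $t_{io}-\alpha_i$ is the distance from $\bar c$ to $o$, which does not depend on $i$. The same holds in $\sigma'$, and $t_{io}=t'_{io}$ by (a).

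(c) Suppose that $\{i,j\}$ is a highest bad pair in $C$. Any higher pair lies in $C$ or meets two clusters, so it is good, and Lemma \ref{lem:tail} applies. Let $z_0$ be the last jump of the common tail $h_{ij}(b+\cdot)$ on $(0,\infty)$, with $z_0=0$ if the tail is constant. Both $h_{ij}$ and $h'_{ij}$ have at least two jumps, so their last jumps are at $b+z_0$ and $b'+z_0$. By \eqref{eq:last} and $\epsilon_C=0$, we get $b=b'$. Hence $h_{ij}-h'_{ij}$ jumps only at $t_{ij}$, $t'_{ij}$ and $b$, and vanishes from $b$ on. This again contradicts Lemma \ref{lem:rates} with $d=1$.

So all pairs in $C$ are good. The distance from $\bar c$ to $v_{ij}$ is $(\alpha_i+\alpha_j-t_{ij})/2$. These numbers and the $\alpha_i$ determine the rooted subtree and its lengths. The value $h_{ij}(t_{ij})$ determines $\theta_{v_{ij}}$.

(d) Now all pairs are good. So the root sizes agree, and $t_{ij}=t'_{ij}$ for all $i,j$. A tree metric determines its unrooted tree and edge lengths \cite{SS}, so we may identify the two unrooted metric trees. By (c), they have the same non-flat internal vertices with the same sizes. All other internal vertices have size $\theta_\rho$.

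If the root of $\sigma$ is visible, then $\rho=\bar c$ for an internal head $c$. By (c), the parent of $c$ in $\sigma'$ is the same point of the metric tree. This point is interior to an edge of the unrooted tree, so it is the root of $\sigma'$, and $\sigma'=\sigma$. The same holds if the root of $\sigma'$ is visible. If neither is visible, then each child of the root of $\sigma'$ is flat or a leaf, and $\sigma'$ is a rerooting of $\sigma$.
\end{proof}

\begin{lemma}\label{lem:head}
In the setting of Proposition \ref{prop:clusters}, let $C$ have heads $c,c'$, and suppose $\epsilon_C\neq0$. Then there is an admissible $F$ with at most two sign changes such that, for all $k\in K$ and distinct $i,j\in C$,
\[
I_k(\alpha_i+\alpha_j)\ 
\begin{cases}
=0&\text{if }v_{ij}=c\text{ and }v'_{ij}=c',\\
>0&\text{if }v_{ij}=c\text{ and }v'_{ij}\ne c',\\
<0&\text{if }v_{ij}\ne c\text{ and }v'_{ij}=c'.
\end{cases}
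\]
The first case occurs for at least one pair.
\end{lemma}

\begin{proof}
Put $Z=Z_c+2D_{\bar c}$ and $Z'=Z'_{c'}+2D'_{\bar c'}+2\epsilon_C$. Their rate functions have two jumps each and the same final value. They are different, since their last jumps are at $0$ and $2\epsilon_C$. So Lemma \ref{lem:rates} applies with $d=2$, and
\[
I_k(\alpha_i+\alpha_j)=\E\,g(D_i+D_j+Z_c)^k-\E\,g(D'_i+D'_j+Z'_{c'})^k .
\]
The three cases follow from \eqref{eq:tau}, \eqref{eq:mono} and $p_k(i,j)=p'_k(i,j)$.

For the last claim, any two bipartitions $A|B$ and $A'|B'$ of a set separate a common pair. This is clear if $A\cap A'$ and $B\cap B'$ are both nonempty. If, say, $A\cap A'=\emptyset$, take $i\in A$ and $j\in A'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Suppose that $\phi_K(\sigma)=\phi_K(\sigma')$. If some $\epsilon_C\ne0$, then Lemma \ref{lem:head} gives an $s$ with $I_k(s)=0$ for three values of $k$. This contradicts Lemma \ref{lem:signs}(a). So Proposition \ref{prop:clusters}(d) applies. Conversely, rerootings preserve every $h_{ij}$, and a root that is not visible can always be moved along its own edge.
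\end{proof}

The third word length serves only to fix the numbers $\epsilon_C$. A known clock does the same.

\begin{corollary}
If $|K|\ge2$, then $\phi_K$ is one-to-one on the set of ultrametric species trees.
\end{corollary}

\begin{proof}
In an ultrametric tree, $\alpha_i=\frac12\min_{o\notin C}t_{io}$ for $i\in C$. So every $\epsilon_C$ vanishes by Proposition \ref{prop:clusters}(a), and part (d) applies. In both trees the root is the midpoint of a longest path.
\end{proof}

The rate matrix need not be known if the distances are replaced by the mixed moments of the $3$-mer vectors. We project onto an eigenvector of $Q$, a standard device (see, for example, \cite{Roch}).

\begin{corollary}\label{cor:Q}
Let $m\ge3$, and let $Q,Q'$ be irreducible and reversible. Suppose that $(Q,\sigma)$ and $(Q',\sigma')$ give the same moments $\E X_i$ and $\E[X_iX_j^\top]$, $i\ne j$, of the $3$-mer count vectors. Then, after a change of time unit, $Q'=Q$ and $\sigma'$ is $\sigma$ or a rerooting of $\sigma$.
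\end{corollary}

\begin{proof}
The means determine $\pi$. Let $f:[L]\to\R$ have $\pi$-mean zero, and let $\xi_1\cdots\xi_m$ be the sequence of taxon $i$. For $k\le3$, the sum $Y_i^{k,f}=\sum_{\ell=1}^{m-2}f(\xi_\ell)\cdots f(\xi_{\ell+k-1})$ is a linear function of $X_i$. Given the gene tree, terms from different windows are uncorrelated, since some site lies in only one of the windows. Hence
\[
\E\big[Y_i^{k,f}Y_j^{k,\tilde f}\big]=(m-2)\,\E\big[\langle f,\exp(Q\tau_{ij})\tilde f\rangle_\pi^k\big].
\]
Taking $k=1$ determines the matrix $\psi(Q)$, where $\psi(x)=\E e^{x\tau_{12}}$. Since $\psi$ is strictly increasing on $(-\infty,0]$, this matrix has the same eigenspaces as $Q$. The same is true for $Q'$.

Choose a common unit eigenvector $f$ of mean zero. Rescale time in the second model so that its two eigenvalues have a common value $-\mu$. The moments then give $\E e^{-k\mu\tau_{ij}}$ for $k=1,2,3$. The proof of Theorem \ref{thm:three} used $g$ only through \eqref{eq:parts}, \eqref{eq:mono} and Lemma \ref{lem:signs}(a), all of which hold for $g(\tau)=e^{-\mu\tau}$. So $\sigma'$ is $\sigma$ or a rerooting. Then $\psi$ is the same in both models, and $Q'=Q$.
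\end{proof}

\section{Identifiability from Two Word Lengths}\label{sec:two}

In this section, $K=\{k,l\}$ with $k<l$. We first show that Theorem \ref{thm:three} fails for two word lengths. We then prove a generic version for all $Q$, and an exact version for equal-input models.

Call $\sigma$ \emph{piecewise ultrametric} if, for each grandchild of the root, all leaves below it have the same depth. Every ultrametric species tree has this property. Call $(Q,K)$ \emph{exceptional} if $Q$ is equal-input and $K=\{1,2\}$. In all other cases $|N_l|\ge3$.

\begin{proposition}\label{prop:curve}
Let $|K|=2$. If $\sigma$ is piecewise ultrametric, or if $(Q,K)$ is exceptional, then $\sigma$ lies on a curve in $\Theta_T$ along which $\phi_K$ is constant.
\end{proposition}

\begin{proof}
Add a small $\epsilon$ to the depths of the leaves on one side of the root, and subtract it on the other side. Keep $\theta_\rho$ fixed. Pairs with $v_{ij}=\rho$ are unaffected. For each other internal vertex $v$, choose one pair with $v_{ij}=v$. Working down the tree, adjust $(D_v,\theta_v)$ to restore $p_k(i,j)$ and $p_l(i,j)$. This is possible by Lemma \ref{lem:jac}(a) and the implicit function theorem.

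It remains to check the other pairs with $v_{ij}=v$. If $\sigma$ is piecewise ultrametric, they all have the same value of $D_i+D_j$, so they are restored too. In the exceptional case, knowing $p_1(i,j)$ and $p_2(i,j)$ is equivalent to knowing $\E e^{-\lambda\tau_{ij}}$ and $\E e^{-2\lambda\tau_{ij}}$. By \eqref{eq:tau}, the ratios of these quantities between two such pairs depend only on the difference of the two sums $D_i+D_j$, which has not changed.
\end{proof}

Suppose now that every internal child of the root of $\sigma$ differs from the root in size, and that $\phi_K(\sigma')=\phi_K(\sigma)$. Then there are exactly two clusters, so in both trees the root is the only flat vertex. By Proposition \ref{prop:clusters}(a), the trees have the same root split and root size, and for some $\epsilon$
\begin{equation}\label{eq:eps}
D'_i=D_i+\epsilon\text{ on one side of the root},\qquad D'_i=D_i-\epsilon\text{ on the other.}
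\end{equation}
The numbers $\epsilon_C$ are $\pm\epsilon$. If $\epsilon=0$, then $\sigma'=\sigma$ by Proposition \ref{prop:clusters}(d).

\begin{theorem}\label{thm:generic}
Let $|K|=2$. On every $T$, the rooted topology is generically identifiable from $K$. Suppose also that $(Q,K)$ is not exceptional and that some child of the root has at least four leaves below it, as always happens for $n\ge7$. Then $\sigma$ is generically identifiable from $K$.
\end{theorem}

\begin{proof}
We may assume that the population sizes of $\sigma$ are distinct, so that \eqref{eq:eps} holds. Fix $T'\ne T$ with the same root split. Let $\mathcal B$ be the set of such $\sigma\in\Theta_T$ with $\phi_K(\sigma)\in\phi_K(\Theta_{T'})$. It is a Borel set, since $\phi_K(\Theta_{T'})$ is a countable union of compact sets. We show that $\mathcal B$ is null.

Some vertex $v$ of $T$ has a leaf set $A$ that is not a clade of $T'$. Say $A$ lies on the side where $D'_i=D_i+\epsilon$. Let $v'$ be the most recent common ancestor of $A$ in $T'$. As in Lemma \ref{lem:head}, there are $i,j\in A$ with $v_{ij}=v$ and $v'_{ij}=v'$. Fix all coordinates of $\sigma$ except $(D_v,\theta_v)$. This fixes the data of every pair not contained in $A$.

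Each non-root vertex $u'\succeq v'$ has a leaf outside $A$ below it. So $u'=v'_{xy}$ for some pair $\{x,y\}\not\subseteq A$, and we choose one such pair for each $u'$. Any matching $\sigma'$ satisfies
\[
\E\,g(D_x+D_y+2\epsilon+Z'_{u'})^r=p_r(x,y)\qquad(r\in K)
\]
for all these $u'$. The right sides are fixed, and the unknowns are $\epsilon$ and the pairs $(D'_{u'},\theta'_{u'})$. The Jacobian with respect to the unknowns other than $\epsilon$ is block triangular, and it is invertible by Lemma \ref{lem:jac}(a). So the solutions form a one-dimensional manifold, possibly empty.

The point $(p'_k(i,j),p'_l(i,j))$ is a smooth function on this manifold, so it lies in a fixed null subset of $\R^2$. On the other hand, $(D_v,\theta_v)\mapsto(p_k(i,j),p_l(i,j))$ is a local diffeomorphism by Lemma \ref{lem:jac}(a). Thus each two-dimensional slice of $\mathcal B$ is null, and Fubini's theorem proves the first claim.

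For the second claim we may assume $T'=T$. Let $c$ be a child of the root with at least four leaves below it. At least three pairs have $v_{ij}=c$, and generically their sums $D_i+D_j$ are distinct. If $\epsilon\ne0$, then Lemma \ref{lem:head} gives three zeros of $I_l$. Since $|N_l|\ge3$, this contradicts Lemma \ref{lem:signs}(b). So $\epsilon=0$ and $\sigma'=\sigma$.
\end{proof}

For equal-input models, a convexity argument removes the need for genericity.

\begin{lemma}\label{lem:convex}
Let $Q$ be equal-input and $k<l$. Let $F$ be admissible with at most two sign changes, and suppose that $I_k$ and $I_l$ have a common zero. Then they cannot be both positive at one point and both negative at another. If $l\ge3$, the common zero is unique.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:signs}(a), $F$ has exactly two sign changes. We may assume that its sign pattern is $+,-,+$. Let $s_0$ be any common zero. It suffices to show that $I_k(s)\ge0$ for $s>s_0$, and that $I_l(s)\ge0$ for $s<s_0$, with the second inequality strict when $l\ge3$. After translating $F$, we may take $s_0=0$.

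Suppose that $\gamma>0$, that $y$ is a strictly monotone continuous function of $z$, and that $\int F\gamma=\int F\gamma y=0$. Then $\int F\gamma\,\chi(y)\ge0$ for convex $\chi$, with strict inequality if $\chi$ is strictly convex. Indeed, subtracting from $\chi$ its chord through the two sign changes leaves the integral unchanged and makes the integrand nonnegative.

Put $x=e^{-\lambda s}$. Since $g(s+z)=1+x(g(z)-1)$, we have for every $r\ge1$
\[
\gamma_r(s+z)=x\,\gamma_r(z)R(z)^{r-1},\qquad R(z)=\frac{g(s+z)}{g(z)}=x+\frac{1-x}{g(z)}>0 .
\]
If $s>0$, take $\gamma=\gamma_k$ and $y=g^{l-k}$, so that $\gamma y$ is a multiple of $\gamma_l$. Here $1-x>0$ and $1/g$ is convex in $y$. So $R^{k-1}$ is convex in $y$, and $I_k(s)\ge0$.

If $s<0$, take $\gamma=\gamma_l$ and $y=g^{k-l}$. Now $1-x<0$ and $1/g=y^{1/(l-k)}$ is concave in $y$. So $R$ is convex and strictly monotone in $y$. Hence $R^{l-1}$ is convex, and strictly convex if $l\ge3$.
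\end{proof}

\begin{theorem}\label{thm:exact}
Let $Q$ be equal-input and $|K|=2$.
\begin{enumerate}
\item[(a)] The unrooted topology of every species tree is identifiable from $K$.
\item[(b)] Suppose that every internal child of the root of $\sigma$ differs from the root in size. Then the rooted topology is identifiable from $K$. Moreover, $\sigma$ is identifiable from $K$ if and only if $K\ne\{1,2\}$ and $\sigma$ is not piecewise ultrametric.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi_K(\sigma')=\phi_K(\sigma)$. We show that the rooted topologies agree on each cluster $C$ with $|C|\ge2$. If $\epsilon_C=0$, this is Proposition \ref{prop:clusters}(c). So suppose $\epsilon_C\ne0$, and take $F$ from Lemma \ref{lem:head}. Then Lemma \ref{lem:convex} applies.

The heads $c$ and $c'$ each split $C$ in two. If these splits were different, each would separate a pair that the other does not. Then $I_k$ and $I_l$ would be both positive at one point and both negative at another. So the heads induce the same split $A|B$.

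If $l\ge3$, then $\alpha_i+\alpha_j$ equals the unique common zero for all $i\in A$ and $j\in B$. So in both trees the leaf depths are constant on $A$ and on $B$. By \eqref{eq:tau} and \eqref{eq:mono}, three leaves of $A$ form the rooted triple $ij|o$ exactly when $p_k(i,j)>p_k(i,o)$. This holds in both trees, and likewise on $B$. If $K=\{1,2\}$, the same test works with $(p_1(i,j)-1)e^{\lambda(\alpha_i+\alpha_j)}$ in place of $p_k(i,j)$, since in either tree this quantity depends only on the most recent common ancestor. So the rooted topologies agree on $C$.

Choose one leaf from each cluster. The distances $t_{ij}$ among these leaves agree in the two trees, so the clusters are joined by the same unrooted tree. This proves (a).

In (b) the clusters are the two sides of the root, so $T'=T$. Suppose that $l\ge3$ and that $\sigma$ is not piecewise ultrametric. Then in some cluster the depths are not constant on $A$ or not constant on $B$. The argument above forces $\epsilon_C=0$ for that cluster. So $\epsilon=0$ in \eqref{eq:eps}, and $\sigma'=\sigma$. The converse is Proposition \ref{prop:curve}.
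\end{proof}

If $n\ge5$, some grandchild of the root has at least two leaves below it. So under Jukes-Cantor, any two word lengths other than $\{1,2\}$ generically identify $\sigma$ for all $n\ge5$.

\section{Non-identifiability from One Word Length}\label{sec:one}

In this section, we show that one word length can confuse different topologies on an open set of parameters. The idea is that the distances within an unresolved three-leaf clade lie on a surface in $\R^3$. The clade has three resolutions, and the surface has only two sides.

\begin{theorem}\label{thm:one}
Suppose that $k\ge2$ or that $Q$ is not equal-input. Let $n\ge4$, and let $T$ have $q\ge1$ clades with exactly three leaves. Then there are a nonempty open set $U\subseteq\Theta_T$ and $2^q$ rooted trees $T'$, including $T$ and with distinct unrooted topologies, such that $\phi_{\{k\}}(U)\subseteq\phi_{\{k\}}(\Theta_{T'})$ for each of them.
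\end{theorem}

\begin{proof}
Choose a base point on the boundary of $\Theta_T$ as follows. In each three-leaf clade, the edge above the cherry has length zero and the three leaves have distinct depths. All other lengths, and all population sizes, are positive.

Consider one such clade, say $((1,2),3)$. Put $v=v_{12}$ and $u=v_{13}$, and let $w=D_v-D_u$. Since $n\ge4$, we have $u\neq\rho$. With the other coordinates fixed, $(D_u,\theta_u,w)$ affects only the pairs inside the clade. Define
\[
\Psi(D_u,\theta_u,w)=\big(p_k(1,2),p_k(1,3),p_k(2,3)\big).
\]
Define $\Psi'$ in the same way for the resolution $((1,3),2)$, giving its cherry the size $\theta_v$. By Proposition \ref{prop:formula}, both maps extend analytically across the plane $w=0$, and they agree on that plane.

At the base point, let $\nabla_{12},\nabla_{13},\nabla_{23}$ be the gradients of the three coordinates with respect to $(D_u,\theta_u)$. We have $|N_k|\ge2$, and the three sums $D_i+D_j$ are distinct. By Lemma \ref{lem:jac}(b), any two of the gradients are independent. So there is a relation
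\[
\beta_{12}\nabla_{12}+\beta_{13}\nabla_{13}+\beta_{23}\nabla_{23}=0
\]
with no coefficient zero. Two of the coefficients have the same sign. Permuting the three leaf depths at the base point permutes the coefficients, so we may assume that $\beta_{12},\beta_{13}>0$.

At $w=0$, Proposition \ref{prop:formula} gives $\partial_w\Psi=(\kappa,0,0)$, where
\[
\kappa=\frac1{\theta_v}\sum_{\nu\in N_k}a_{k,\nu}e^{-\nu t_{12}}\big(1-M_u(\nu)\big)>0 .
\]
Likewise $\partial_w\Psi'=(0,\kappa',0)$ with $\kappa'>0$. The first two columns of each Jacobian span the plane $\beta^\perp$, and the third column does not lie in it. So both maps are local diffeomorphisms.

The map $(\Psi')^{-1}\circ\Psi$ fixes the plane $w=0$ pointwise. Let $w'$ be its third coordinate. Applying $\beta$ to the chain rule gives, at the base point,
\[
\frac{\partial w'}{\partial w}=\frac{\kappa\beta_{12}}{\kappa'\beta_{13}}>0 .
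\]
Hence $w>0$ implies $w'>0$ near the base point. The maps depend smoothly on the other coordinates, so this remains true when those vary slightly. Thus every $\sigma\in\Theta_T$ near the base point is matched exactly by a species tree with the resolution $((1,3),2)$.

The three-leaf clades are disjoint, and the change made in one does not affect the data of another. So we may change any subset of them. The resulting $2^q$ trees have distinct unrooted topologies, as the quartet formed by a clade and any outside leaf shows.
\end{proof}

All population sizes may be taken equal at the base point. So arbitrarily small differences in size are enough to destroy the generic identifiability of the topology proved in \cite{DS} for $k\ge2$.

\begin{example}
Take the Jukes-Cantor model with $k=2$, and put $y_{ij}=e^{-4(D_i+D_j)/3}$. In an unresolved clade with top vertex $u$,
\[
\frac{p_2(i,j)-1}{y_{ij}}=6\,\E e^{-4Z_u/3}+9\,y_{ij}\,\E e^{-8Z_u/3}.
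\]
Plotted against $y_{ij}$, the three pairs give three points on a line. Varying $(D_u,\theta_u)$ produces every nearby line. Making a pair into a cherry lifts its point. A slightly convex triple of points can be obtained by lifting either the leftmost or the rightmost point. So a cherry on the two deepest leaves is confused with a cherry on the two shallowest.
\end{example}

The remaining case is $k=1$ with $Q$ equal-input. Its positive part is the theorem of Dasarathy, Nowak and Roch \cite{DNR}, which we recall in our notation. By \eqref{eq:tau},
\[
-\frac1\lambda\log\frac{p_1(i,j)-1}{L-1}=D_i+D_j-2\zeta_{v_{ij}},\qquad \zeta_v=\frac1{2\lambda}\log\E e^{-\lambda Z_v}.
\]
Here $\zeta_v<D_v$, and $\zeta_v$ strictly increases down the tree by \eqref{eq:mono}. So the left side is a tree metric on $T$ with positive edge lengths, and it determines the unrooted topology. It never determines the rooted topology. Indeed, take a small common size $\theta$, shorten each pendant edge of this metric by $\log(1+2\lambda\theta)/(2\lambda)$, and root the result on any edge. By Proposition \ref{prop:formula}, this species tree gives the same data.

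Combining this with Theorems \ref{thm:three}, \ref{thm:generic} and \ref{thm:one} and Proposition \ref{prop:curve} gives the classification.

\begin{corollary}\label{cor:all}
Let $n\ge7$, let $Q$ be a known irreducible reversible rate matrix, and let $K$ be a nonempty set of word lengths.
\begin{enumerate}
\item[(a)] Every species tree with a visible root is identifiable from $K$ if and only if $|K|\ge3$.
\item[(b)] Species trees are generically identifiable on every $T$ if and only if $|K|\ge2$ and $(Q,K)$ is not exceptional.
\item[(c)] The rooted topology is generically identifiable on every $T$ if and only if $|K|\ge2$.
\item[(d)] The unrooted topology is generically identifiable on every $T$ if and only if $|K|\ge2$, or $K=\{1\}$ and $Q$ is equal-input.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:disc}

Passing from one population size to $n-1$ sizes costs one extra word length, and in return the root generically becomes identifiable. The negative results suggest that a method based on $k$-mer distances should combine several word lengths. They concern only the distances, since the full count vectors carry more information, as Corollary \ref{cor:Q} shows.

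Two questions about two word lengths remain open when $Q$ is not equal-input. We do not know whether the unrooted topology is identifiable at every parameter value. We also have not decided generic identifiability of the numerical parameters when the larger side of the root has exactly three leaves. Theorem \ref{thm:exact} settles both questions for equal-input models, but Lemma \ref{lem:convex} uses the special form of $g$.

Finally, our results concern exact expectations under a model without indels or recombination within genes. We have not bounded the number of genes needed for accurate estimates. For the root, that number must grow as the adjacent population sizes approach the root size. Any three word lengths are equally good for identifiability, and it would be useful to know which three are best for estimation.

\end{document}
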